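# Distributional reinforcement learning with Gaussian mixtures can cycle under every regular loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian mixtures (GM) are a compact representation of returns in distributional reinforcement learning (DRL), and several losses have been proposed in the hope of training them with convergence guarantees. We show that the obstacle is the representation itself. For every smooth, non-degenerate loss with unbiased sample gradients, every number of components $K\ge2$ and every discount factor, there is a finite policy evaluation problem on which tabular temporal-difference (TD) learning has a stable limit cycle. Under one more mild condition, dynamic programming with exact global minimization can have no fixed point and cycle from every initialization, and deciding whether a fixed point exists is NP-hard. These results cover the Cramér, maximum mean discrepancy, Jensen-Tsallis and Kullback-Leibler losses. A separate example shows that the Mixture-Wasserstein projected Bellman operator can also have no fixed point, which disproves a published contraction theorem.

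## 1 Introduction

DRL estimates the law of the return (Bellemare et al., 2023). Its two standard representations, categorical and quantile, have tabular dynamic programming (DP) and TD algorithms that provably converge (Rowland et al., 2018; 2024). GM have been trained with the likelihood (Barth-Maron et al., 2018), the $L_2$ or Jensen-Tsallis (JT) distance (Choi et al., 2019) and the Cramér distance (Nam et al., 2021), without such guarantees.

Antonetti, Donâncio & Forbes ask which metric would provide them. They rule out JT, study maximum mean discrepancies (MMD), and state that the Bellman operator projected with the Mixture-Wasserstein distance $\mathrm{MW}_2$ is a contraction. Since $\mathrm{MW}_2$ has biased gradients, they leave open whether a loss with unbiased sample gradients (USG) leads to a convergent TD algorithm.

We answer this question for all regular losses at once. The loss need not be symmetric, translation invariant or homogeneous. Our contributions are the following.

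- For every regular USG loss, tabular TD learning with $K\ge2$ components can be attracted to a limit cycle, whatever the parameterization or smooth preconditioner (Theorem 1).
- Exact minimization does not help. Projected DP can cycle from every initialization, and the existence of a fixed point is NP-hard to decide (Theorem 2).
- The $\mathrm{MW}_2$ projected operator can have no fixed point, so Theorems 1, 6 and 7 of Antonetti et al. are false as stated (Theorem 3).

The first two results come from one geometric fact. Near a fold of Pearson's moment map, the set of GM looks like a parabolic cylinder to every regular loss.

## 2 Distributional RL

We evaluate a fixed policy, so the environment is a finite Markov reward process (MRP) with discount $\gamma\in(0,1)$. A terminal state has return $0$. Every other state $x$ has a reward law $\rho(x)$, and the reward is independent of the next state. With $\gamma_\#$ the pushforward by $z\mapsto\gamma z$, the Bellman operator is
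$$(\mathcal T\eta)(x)=\rho(x)*\sum_{x'}P(x'|x)\,\gamma_\#\eta(x').$$
We write $\langle f,u\rangle=\int f\,du$ and $m_j(u)=\langle z^j,u\rangle$.

### 2.1 Representations of the random return

Let $\mathcal N(\mu,v)$ be the Gaussian law with variance $v>0$, and $\varphi=\mathcal N(0,1)$. Let $\mathcal M$ be the set of finite GM and $\mathcal M_K$ the set of those with at most $K$ components. A superscript $B$ restricts the components to $|\mu|\le B$ and $1/B\le v\le B$. All our MRPs have reward laws in $\mathcal M_K$.

A mixture is *full* if it has exactly $K$ distinct components. Full mixtures form a manifold of dimension $3K-1$, and $\theta\mapsto\eta_\theta$ denotes smooth coordinates on it. The derivatives $\partial_a\eta_\theta$ are linearly independent, since nonzero polynomial multiples of distinct Gaussian densities are.

### 2.2 Probability metrics

Applied to a single sample, the USG property (Bellemare et al., 2017) says that the gradient of the loss is linear in the target. We therefore consider divergences of proper scoring rules (Gneiting & Raftery, 2007),
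$$D(\tau,\nu)=\langle S(\nu),\tau\rangle-\langle S(\tau),\tau\rangle\ge0,\qquad \tau,\nu\in\mathcal M,$$
where $S(\nu)$ is a measurable function on $\mathbb R$. Such a $D$ is convex in $\tau$, because $\langle S(\tau),\tau\rangle=\min_\nu\langle S(\nu),\tau\rangle$.

Let $V_\nu$ be the space of finite linear combinations, with integral zero, of Gaussian densities and their derivatives whose variances are less than twice the largest variance in $\nu$.

**Definition 1.** *The loss $D$ is* regular *if (A1)–(A3) hold, and* separating *if (A4) holds.*

- **(A1)** For any number of components, $S(\nu)(z)$ is $C^\infty$ in the means, variances and positive weights of $\nu$. It and each of these derivatives grow at most polynomially in $z$, locally uniformly in the parameters.
- **(A2)** There are inner products $H_\nu$ on $V_\nu$ such that $\langle\partial S(\nu),u\rangle=-H_\nu(\partial\nu,u)$ for each first parameter derivative $\partial$ and each $u\in V_\nu$.
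- **(A3)** $H_\nu(u,u')$ is jointly $C^\infty$ in the parameters of $\nu,u,u'$, and derivatives in those of $u,u'$ pass inside $H_\nu$. It remains continuous at vanishing weights of $\nu$ when all components of $\nu$ have variance $1$.
- **(A4)** $D(\tau,\nu)\ge c_0\|\tau-\nu\|_I^2$ for some $c_0>0$ and some compact interval $I$ of positive length. Here $\|u\|_I$ is the $L_2(I)$ norm of the Fourier transform of $u$.

Thus a regular loss is smooth and has a positive definite Hessian $H_\nu$. The losses in Table 1 are regular and separating (Appendix A.1). They include every USG loss considered by Antonetti et al.

Table 1: Regular separating losses.

| Loss | $S(\nu)(z)$ | $H_\nu(u,u')$ |
|---|---|---|
| Kullback-Leibler (KL) | $-\log\nu(z)$ | $\int uu'/\nu$ |
| $\mathrm{MMD}^2_k$ for energy (Cramér), Gaussian and Laplacian kernels, and their sums | $\iint k\,d\nu\,d\nu-2\int k(z,\cdot)\,d\nu$ | $2\iint k\,du\,du'$ |
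| $\mathrm{JT}_{\omega,2}$ for $\omega=1$ or $\omega=z^2$ | $\int\omega\nu^2-2\omega(z)\nu(z)$ | $2\int\omega uu'$ |

### 2.3 Analysis of GM temporal-difference learning and dynamic programming

In tabular TD learning each state has its own parameters. At step $n$, every state $x$ draws a fresh transition $(R,X')$ and updates
$$\theta_{n+1}(x)=\theta_n(x)-\alpha_n\,G(\theta_n(x))\,\big\langle\nabla S(\eta_{\theta_n(x)}),\ \delta_R*\gamma_\#\eta_{\theta_n(X')}\big\rangle .$$
The preconditioner $G$ is any smooth field of symmetric positive definite matrices, such as the identity or the inverse Fisher matrix. The mean dynamics are
$$\dot\theta(x)=-G(\theta(x))\,\big\langle\nabla S(\eta_{\theta(x)}),(\mathcal T\eta_\theta)(x)\big\rangle. \tag{1}$$

**Theorem 1.** *For every regular loss, $K\ge2$, $\gamma\in(0,1)$ and $G$, there is a finite MRP on which (1) has a non-constant, exponentially stable periodic orbit $\mathcal O$.*

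*Moreover, for each $p<1$ there are a neighborhood $U$ of $\mathcal O$ and $\bar\alpha>0$ with the following property. If $\theta_0\in U$ and the positive step sizes satisfy $\sum\alpha_n=\infty$ and $\sum\alpha_n^2\le\bar\alpha$, then with probability at least $p$ the TD iterates approach $\mathcal O$ and do not converge.*

Projected DP replaces the gradient step by a global minimization,
$$\eta_{t+1}(x)\in\arg\min_{\nu\in\mathcal M_K^B}D\big((\mathcal T\eta_t)(x),\nu\big). \tag{2}$$
The bound $B$, which may be arbitrarily large, prevents parameters from escaping to infinity. A *run* starts in $\mathcal M_K^B$ and may break ties in any way. Should no minimizer exist, it may pick any element of $\mathcal M_K^B$. A *fixed point* is a constant sequence satisfying (2).

A *kernel* of a directed graph is a set of vertices that contains a vertex exactly when it contains none of its out-neighbors.

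**Theorem 2.** *Let $D$ be regular and separating, $K\ge2$ and $\gamma\in(0,1)$. For every sufficiently large $B$, the following hold.*

*(a) There is a finite MRP on which (2) has no fixed point and every run converges to a non-constant periodic orbit. After finitely many steps, each iterate is the unique minimizer over all of $\mathcal M_K$.*

*(b) Every finite directed graph with out-degrees at most two yields an MRP whose fixed points are in bijection with its kernels. The MRP has one block per vertex, taken from a fixed finite list. Hence deciding whether (2) has a fixed point is NP-hard.*

A contraction has no non-constant periodic orbit. So, with or without the bound $B$, the projected operator in (a) is not a contraction for any metric. The condition $K\ge2$ is necessary: for $K=1$ the KL projection preserves the mean and variance, and their recursions converge. All proofs are in the Appendix.

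## 3 Related work

Classical counterexamples in policy evaluation share parameters between states (Baird, 1995; Tsitsiklis & Van Roy, 1997). The absence of fixed points shown by de Farias & Van Roy (2000) involves a changing greedy policy. Here the policy is fixed and nothing is shared.

In DRL, the Cramér projection onto equally weighted particles is not a non-expansion (Lhéritier & Bondoux, 2022). This alone does not prevent convergence, because on the line it is the quantile projection. Wiltzer et al. (2024) point out that the existence of fixed points is unclear for MMD projections onto particles. For GM, Shahriari et al. (2022) ask for a loss that guarantees contraction and suggest the Cramér distance.

Our construction borrows several ideas. Pearson (1894) found that two different two-component mixtures can share five moments. We use the parameterization of Hardt & Price (2015), and their observation that Gaussian noise makes moment-matched mixtures very close. A non-degenerate maximum of the fifth moment, resolved by the sixth, is also used for minimax lower bounds in arXiv:2612.46005. The reduction of weakly coupled cusps to a cubic network is due to Hoppensteadt & Izhikevich (1997). What we add is that every regular loss has such a cusp, at a global minimizer when the loss is separating, and that Bellman backups can couple these cusps with either sign.

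## 4 A cusp common to all losses

For $j\ge3$, the cumulant $\kappa_j$ of $(1-p)\mathcal N(\mu,\sigma^2)+p\,\mathcal N(\mu+m,\sigma^2+v)$ is a polynomial in $(p,m,v)$. We consider it on $(0,1)\times(0,\infty)\times\mathbb R$. It is multiplied by $\delta^j$ when $(m,v)$ is replaced by $(\delta m,\delta^2v)$.

**Lemma 1.** *There is a point of this domain, with local coordinates $(\kappa_3,\kappa_4,\lambda)$ equal to $(1,0,\lambda_*)$ there, such that along the curve $\kappa_3=1$, $\kappa_4=0$,*
$$\kappa_5=k_5-A_5(\lambda-\lambda_*)^2+O(|\lambda-\lambda_*|^3),\qquad \kappa_6=k_6+A_6(\lambda-\lambda_*)+O(|\lambda-\lambda_*|^2),$$
*with $A_5,A_6>0$. Every sequence along which $(\kappa_3,\kappa_4,\kappa_5)\to(1,0,k_5)$ converges to this point.*

Shrink this mixture's shape by $\delta$ and set $\lambda=\lambda_*+\delta s$. To leading order, the fifth and sixth cumulants then move by $\delta^7(-A_5s^2,A_6s)$, which traces a parabola. At this scale every regular loss is a squared Euclidean distance. Seen from the center of curvature at the vertex, the squared distance to a parabola has a quartic minimum, that is, a cusp singularity. The next result makes this exact.

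**Proposition 1.** *Let $D$ be regular and $K\ge2$. There are a full mixture $\eta_{\theta_*}$, coordinates $(y,s)\in\mathbb R^{3K-2}\times\mathbb R$ centered at $\theta_*$, and targets $\tau_\zeta=\sum_ip_i(\zeta)\nu_i$ for $\zeta$ near $0\in\mathbb R^{3K}$, with $\nu_i$ full and $p_i$ positive and affine, such that $L(y,s;\zeta)=D(\tau_\zeta,\eta_{y,s})$ has the following properties.*

*(i) $\partial_yL(0,s;0)=0$, $\partial_y^2L(0,0;0)\succ0$, and $L(0,s;0)=L(0,0;0)+cs^4+O(|s|^5)$ with $c>0$.*

*(ii) The map $\zeta\mapsto(\partial_yL,\partial_sL,\partial_s^2L)(0,0;\zeta)$ is a linear isomorphism.*

*(iii) Let $u=\partial_s\eta$ and $h=\partial_sS(\eta)$ at $\theta_*$. Then $u$ has a nonzero moment of order at most $3K$. For $n=1,2,3$, the function $\partial_r^n\langle h,\mathcal N(r,v)\rangle$ takes both signs on $\mathbb R\times(0,1)$.*

*(iv) Suppose $D$ is separating. For every neighborhood $U$ of $\theta_*$ there is a neighborhood $Z$ of $0$ with the following property. For every $B$, all $\varepsilon\le\varepsilon_0(B)$, $\zeta\in Z$ and $\omega\in\mathcal M^B$, the function $D((1-\varepsilon)\tau_\zeta+\varepsilon\omega,\cdot)$ attains its minimum over $\mathcal M_K$, and does so only in $U$.*

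## 5 Negative feedback through the Bellman operator

A *channel* is a map $C_{k,r,v}\eta=\mathcal N(r,v)*(\gamma^k)_\#\eta$ with $k\ge2$ and $v>0$. A state $x$ can be given any target of the form
$$\sum_ip_i\nu_i+\sum_jp'_j\,C_j\eta(x_j), \tag{3}$$
where $\nu_i\in\mathcal M_K$, the $C_j$ are channels and the weights sum to one. To do so, give $x$ the reward $\mathcal N(0,v_0)$, with $v_0$ below all the variances in the $\nu_i$ and $C_j$, and the following transitions.

- With probability $p_i$, move to a *source* state. Its reward $\nu_i'$ solves $\mathcal N(0,v_0)*\gamma_\#\nu_i'=\nu_i$, and its successor is terminal.
- With probability $p'_j$, enter a deterministic *chain* of $k_j-1$ states leading to $x_j$. Their Gaussian rewards are chosen so that the discounted total from $x$ has law $\mathcal N(r_j,v_j)$.

The targets of these auxiliary states lie in $\mathcal M_K$. When they are fitted exactly, the target of $x$ is (3).

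Oscillation requires negative feedback, whereas the weights in (3) are positive. One intermediate projection, at a state that we call a *relay*, supplies the missing sign.

**Proposition 2.** *In the setting of Proposition 1, choose a sign. There are channels $C_1,C_2$, a full mixture $\nu$, a number $\varepsilon_1\in(0,1)$ and a smooth map $\vartheta$ defined near $\theta_*$ such that:*

- *$\eta_{\vartheta(\theta)}$ is full and is a critical point of $D((1-\varepsilon_1)\nu+\varepsilon_1C_1\eta_\theta,\cdot)$ with positive definite Hessian;*
- *the output $w(\theta)=C_2\eta_{\vartheta(\theta)}$ has a nonzero gain $g=\partial_s\langle h,w(\theta)\rangle|_{\theta_*}$ of the chosen sign.*

*If $D$ is separating, $\eta_{\vartheta(\theta)}$ is the unique minimizer over $\mathcal M_K$.*

We call the relay, together with its source and two chains, a *wire*. A *switch* is a state whose target is close to $\tau_0$. Theorem 1 uses two switches joined by wires of opposite signs. Theorem 2 turns switches into NOR gates.

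## 6 Mixture-Wasserstein distance

The distance $\mathrm{MW}_2$ (Delon & Desolneux, 2020) is the 2-Wasserstein distance between mixing measures in the (mean, standard deviation) plane. It is not USG, so it needs its own example.

**Theorem 3.** *For every $K\ge2$, every choice of $\mathrm{MW}_2$ projection onto $\mathcal M_K$ is discontinuous. For every $K\ge2$ and $\gamma\in(0,1)$, there is a finite MRP on which the projected Bellman operator has no fixed point, however ties are broken. On this MRP no run converges in $\mathrm{MW}_2$.*

The gap in the published proof (Antonetti et al., Appendix D.8) is the replacement of $\mathbb E[X_0\mid X_1,Y_1]$ by $\mathbb E[X_0\mid X_1]$. This step fails when two nearby mixtures are clustered differently.

## 7 Conclusion

No regular loss gives GM with free weights, means and variances the general convergence guarantees of the categorical and quantile methods. Such guarantees require restricting the family, for instance to a fixed dictionary of components, or changing the update.

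The results have limits. The MRP depends on the loss. Theorem 1 concerns an open set of initializations. The oscillations in Theorems 1 and 2 can be small, so they do not contradict approximation bounds or good empirical performance. Among losses with biased gradients, we treated only $\mathrm{MW}_2$. Whether cycles occur in benchmark environments remains open.

## A Proofs of main results

### A.1 Conditions on $D$

For KL, each parameter derivative of $\nu$ is bounded by a polynomial times $\nu$. The ratio $uu'/\nu$ has Gaussian decay for $u,u'\in V_\nu$. Dominated convergence gives (A1)–(A3), and Pinsker's inequality gives (A4).

For the other losses in Table 1, $H$ does not depend on $\nu$, and the smoothness conditions follow by differentiating Gaussian integrals. By Plancherel's formula, $\mathrm{MMD}^2$ and $\mathrm{JT}_{1,2}$ integrate $|\hat\tau-\hat\nu|^2$ against a weight that is positive and continuous away from $0$. The loss $\mathrm{JT}_{z^2,2}$ is a multiple of $\int|(\hat\tau-\hat\nu)'|^2$, and $\hat\tau-\hat\nu$ vanishes at $0$. Positive definiteness and (A4) follow in each case.

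For any regular loss, $D(\nu,\cdot)$ is minimal at $\nu$, so $\langle\partial S(\nu),\nu\rangle=0$. Therefore
$$\partial_aD(\tau,\eta_\theta)=-H_{\eta_\theta}(\partial_a\eta_\theta,\tau-\eta_\theta)\quad\text{whenever }\tau-\eta_\theta\in V_{\eta_\theta}. \tag{4}$$
At a full target $\tau=\eta_\theta$, the Hessian is thus the positive definite matrix $J_{ab}=H_{\eta_\theta}(\partial_a\eta_\theta,\partial_b\eta_\theta)$.

### A.2 Proof of Lemma 1

Put $\alpha=p(1-p)m^2$, $d=(1-2p)m$ and $e=v/m$. Since $m^2=d^2+4\alpha$, this is a diffeomorphism onto $(0,\infty)\times\mathbb R^2$. Expanding $\log(1-p+p\exp(m\xi+v\xi^2/2))$ gives
$$\begin{aligned}
\kappa_3&=\alpha(d+3e),\qquad \kappa_4=\alpha(d^2-2\alpha+6de+3e^2),\\
\kappa_5&=\alpha\big(d^3-8\alpha d+10e(d^2-2\alpha)+15de^2\big),\\
\kappa_6&=\alpha\big(d^4-22\alpha d^2+16\alpha^2+15e(d^3-8\alpha d)+45e^2(d^2-2\alpha)+15de^3\big).
\end{aligned}$$
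On $\{\kappa_3>0\}$, use the coordinates $(\alpha,\kappa_3,\lambda)$ with $\lambda=e/(d+3e)$. Then
$$\alpha\kappa_4=\kappa_3^2(1-6\lambda^2)-2\alpha^3,\qquad \alpha^2\kappa_5=\kappa_3^3(1+\lambda-18\lambda^2+18\lambda^3)+\alpha^3\kappa_3(4\lambda-8). \tag{5}$$
The curve $\kappa_3=1$, $\kappa_4=0$ is given by $2\alpha^3=1-6\lambda^2$ with $|\lambda|<1/\sqrt6$. On it $\partial_\alpha\kappa_4<0$, so $(\kappa_3,\kappa_4,\lambda)$ are local coordinates. Along the curve,
$$\kappa_5=\frac{3(2\lambda^3+2\lambda^2+\lambda-1)}{\alpha^2},\qquad \kappa_6=\frac{-6+9\lambda+18\lambda^2+6\lambda^3-36\lambda^4}{\alpha^3}.$$
With $Q(\lambda)=(1-2\lambda+2\lambda^2)^2-24\lambda^4$, differentiation gives
$$\frac{d\kappa_5}{d\lambda}=\frac{3Q(\lambda)}{2\alpha^5},\qquad \frac{d\kappa_6}{d\lambda}=\frac{9\big(Q(\lambda)+8\lambda^3(6\lambda^2+2\lambda-1)\big)}{2\alpha^6}.$$
The polynomial $Q$ is a positive factor times the concave function $1-2\lambda-(2\sqrt6-2)\lambda^2$. This function is positive at $-1/\sqrt6$ and at $1/3$, and negative at $1/\sqrt6$. So $Q$ has exactly one root $\lambda_*$ in the interval, the root is simple, and $\lambda_*>1/3$. It is the unique and non-degenerate maximizer of $\kappa_5$ on the curve, and $d\kappa_6/d\lambda>0$ there.

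Suppose now that $(\kappa_3,\kappa_4,\kappa_5)\to(1,0,k_5)$. The first identity in (5) bounds $\alpha$ and $\lambda$. If $\alpha\to0$ along a subsequence, we may assume $\lambda\to\lambda_0=\pm1/\sqrt6$. The second identity then gives $0=4\lambda_0-2$, which is false. Hence every limit point lies on the curve and maximizes $\kappa_5$. □

### A.3 Proof of Proposition 1, parts (i)–(iii)

**The chart.** Let $q=(y,s)\in\mathbb R^{3K-2}\times\mathbb R$. Take the triple $(p,m,v)$ whose coordinates in Lemma 1 are $(1+\delta^4y_3,\ \delta^3y_4,\ \lambda_*+\delta s)$. Let $\pi_{\delta,q}$ be the two-component mixture with shape $(p,\delta m,\delta^2v)$, mean $\delta^7y_1$ and variance $1+\delta^7y_2$.

Start from $\nu_0=\frac1{K-1}\sum_{k=0}^{K-2}\mathcal N(k,1)$. Shift the weights, means and variances of the components $k\ge1$ by $\delta^7$ times the remaining $3K-6$ coordinates of $y$. Replace the component $k=0$ by $\pi_{\delta,q}$, with the remaining weight. Call the result $\eta_{\delta,q}$.

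Its parameters are smooth in $(\delta,q)$, with positive weights even at $\delta=0$. On any fixed ball, and for small $\delta>0$, the map $q\mapsto\eta_{\delta,q}$ is a chart of full mixtures.

Let $e_j=\partial_\mu^j\mathcal N(\mu,1)|_{\mu=0}/j!$. Let $E$ be spanned by $e_1,\dots,e_4$ and by $\mathcal N(k,1)-\varphi$, $\partial_\mu\mathcal N(k,1)$, $\partial^2_\mu\mathcal N(k,1)$ for $1\le k\le K-2$. Then $\dim E=3K-2$. Equip $W=E\oplus\mathbb Re_5\oplus\mathbb Re_6$ with the inner product $H_{\nu_0}$. For a function $F(\mu,v)$, let $F[\cdot]$ be its linear extension to combinations of Gaussians and their derivatives.

**Lemma 2.** *There is a linear isomorphism $\Lambda:\mathbb R^{3K-2}\to E$ with the following property. Let $F$ be smooth and satisfy $\partial_vF=\frac12\partial_\mu^2F$ near $v=1$. Then $\delta^{-7}F[\eta_{\delta,q}-\eta_{\delta,0}]$ extends smoothly to $\delta=0$, with value $F[\Gamma(q)]$, where*
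$$\Gamma(y,s)=\Lambda y+\frac{-A_5s^2e_5+A_6s\,e_6}{K-1}.$$
*If $F$ depends smoothly on further parameters, so does the extension.*

*Proof.* The components of $\pi_{\delta,q}$ have means $O(\delta)$ and variances $1+O(\delta^2)$. Taylor's formula and the heat equation give
$$F[\pi_{\delta,q}]=\sum_{j\le7}c_j\,\partial_\mu^jF(0,1)+O(\delta^8),$$
where $c_j$ is the coefficient of $\xi^j$ in $\exp(\sum_{i\ge1}\kappa_i\xi^i/i!-\xi^2/2)$ and the $\kappa_i$ are the cumulants of $\pi_{\delta,q}$. All coefficients of the exponent are $O(\delta)$. By Lemma 1, passing from $0$ to $q$ changes $(\kappa_1,\dots,\kappa_7)$ by
$$\delta^7(y_1,y_2,y_3,y_4,-A_5s^2,A_6s,0)+O(\delta^8).$$
The vector $(j!\,c_j)_{j=1}^7$ therefore changes by the same amount, up to $O(\delta^8)$. The other parameters contribute their first-order terms, which completes $\Lambda$. Finally, a smooth function that is $O(\delta^7)$ is $\delta^7$ times a smooth function. □

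**The limit problem.** The orthogonal projection of $\Gamma(y,s)$ onto the plane $E^\perp\subset W$ is a non-degenerate parabola parameterized by $s$. Choose $q_*$ projecting to its vertex, and measure $s$ from there. Relative to the vertex, the parabola is $s^2a+sb$ with $a\perp b$, where $a$ is a multiple of the projection of $e_5$. Consequently
$$b\perp e_1,\dots,e_5,\qquad H_{\nu_0}(b,e_6)\ne0. \tag{6}$$
Put $\zeta_*=\Gamma(q_*)+\frac{\|b\|^2}{2\|a\|^2}a$. For $\zeta=\zeta_*+t_1a+t_2b$,
$$\min_y\tfrac12\|\Gamma(y,s)-\zeta\|^2=\text{const}+\tfrac12\|a\|^2s^4-\|a\|^2t_1s^2-\|b\|^2t_2s. \tag{7}$$
In particular, $\Gamma(q_*)$ is the unique nearest point to $\zeta_*$ in the image of $\Gamma$.

The point $\zeta_*$ is interior to the convex hull of this image. So there are finitely many $q_i$, and positive affine functions $p_i$ near $\zeta_*$, with $\sum p_i=1$ and $\sum p_i(\zeta)\Gamma(q_i)=\zeta$. Set $\tau_{\delta,\zeta}=\sum p_i(\zeta)\eta_{\delta,q_i}$ and
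$$L_\delta(q;\zeta)=\delta^{-14}\big(D(\tau_{\delta,\zeta},\eta_{\delta,q})-D(\tau_{\delta,\zeta},\eta_{\delta,0})\big).$$
By (A3), $H_\nu(\mathcal N(\mu,v)-\varphi,\ \mathcal N(\mu',v')-\varphi)$ satisfies the heat equation in each of $(\mu,v)$ and $(\mu',v')$. Apply Lemma 2 in each, treating the parameters of $\nu$ as further parameters. By (4), $L_\delta$ extends smoothly to $\delta=0$, with
$$L_0(q;\zeta)=\tfrac12\|\Gamma(q)-\zeta\|^2-\tfrac12\|\zeta\|^2 .$$
The same argument gives $D(\eta_{\delta,q_i},\eta_{\delta,0})=O(\delta^{14})$. By convexity,
$$D(\tau_{\delta,\zeta},\eta_{\delta,0})=O(\delta^{14}). \tag{8}$$

**Persistence.** Near $(\delta,q,\zeta)=(0,q_*,\zeta_*)$, we have $\partial_y^2L_\delta\succ0$. Let $Y_\delta(s,\zeta)$ be the minimizer in $y$ and $f_\delta(s;\zeta)$ the minimal value. By (7), the first three $s$-derivatives of $f_0$ vanish at $(s,t_1,t_2)=0$, and their Jacobian in these variables is invertible. The implicit function theorem gives $(s_\delta,\zeta_\delta)$ at which those of $f_\delta$ vanish. The fourth derivative stays positive.

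Take $y-Y_\delta(s,\zeta_\delta)$, $s-s_\delta$ and $\zeta-\zeta_\delta$ as new coordinates. This proves (i).

The map in (ii) is affine and vanishes at $0$. At $\delta=0$, its rescaled components are inner products of $-\zeta$ with a basis of $E$, with $b$ and with $2a$. These vectors form a basis of $W$, so (ii) holds for small $\delta$.

**Part (iii).** Lemma 2 gives
$$\delta^{-7}m_j(u)\to m_j(b),\qquad \delta^{-7}\partial_r^n\langle h,\mathcal N(r,v)\rangle\to-\partial_r^nF(r,v),$$
where $F(r,v)=H_{\nu_0}(b,\mathcal N(r,v)-\varphi)$. It is enough to check the claims for these limits.

For a polynomial $Q$, the number $\langle Q,b\rangle$ is a nontrivial combination of $3K+1$ Hermite data of $Q*\varphi$: the derivatives of orders $0,\dots,6$ at $0$, and of orders $0,1,2$ at $1,\dots,K-2$. Convolution with $\varphi$ is a bijection on polynomials of degree at most $3K$. By Hermite interpolation, $b$ has a nonzero moment of order at most $3K$.

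For $n=1,2,3$, the function $\partial_r^nF$ solves the heat equation and vanishes at $(0,1)$ by (6). If it did not take both signs on $\mathbb R\times(0,1)$, the strong maximum principle would make it vanish on $\mathbb R\times(0,1]$. Then $\partial_r^6F(0,1)=0$, contrary to (6). Any sufficiently small $\delta>0$ therefore gives (i)–(iii). □

### A.4 Proof of Proposition 1, part (iv)

Given $\nu_n\in\mathcal M_K$, we may pass to a subsequence along which each component either converges in $\mathbb R\times[0,\infty)$ or *escapes*, meaning that $|\mu|+v\to\infty$.

**Lemma 3.** *Along a further subsequence, the following hold.*

*(a) If $\|\nu_n-\nu\|_I\to0$ with $\nu\in\mathcal M$, the total weight of the components converging to a given component of $\nu$ tends to the weight of that component.*

*(b) Suppose that at most one component of $\nu_n$ escapes and that all components of $\nu_n'\in\mathcal M_K$ converge. Group the converging terms of $\nu_n-\nu_n'$ by their limits. Then every moment of every group, including its mass, is $O(\|\nu_n-\nu_n'\|_I)$.*

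*Proof.* The Fourier transform of an escaping component, normalized in $L_2(I)$, tends weakly to $0$. For bounded $v$ this follows from the Riemann-Lebesgue lemma. For $v\to\infty$ it holds because the transform concentrates at a point. Polynomial multiples of distinct functions $\exp(i\mu\xi-v\xi^2/2)$ are linearly independent on $I$. Taking weak limits proves (a).

For (b), the transform of a nonzero group is $f_n=\sum_{j\le N}c_j\exp(Q_j)$, where the polynomials $Q_j$ have degree at most two and converge to a common $Q$. Eliminating one term at a time shows that
$$(\partial-Q_N')^{2^{N-1}}\cdots(\partial-Q_2')^2(\partial-Q_1')f_n=0 .$$
This is a monic linear differential equation of order $2^N-1$ whose polynomial coefficients converge. Normalize $f_n$ by the norm of its initial data at $0$. A subsequence then converges, locally uniformly with all derivatives, to a nonzero solution of $(\partial-Q')^{2^N-1}f=0$. Such a solution is a nonzero polynomial times $\exp(Q)$.

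It follows that each derivative of $f_n$ at $0$ is $O(\|f_n\|_{L_2(I)})$. It also follows that the Gram matrix of the normalized groups, together with the escaping component, has a nonsingular limit. Hence $\|f_n\|_{L_2(I)}=O(\|\nu_n-\nu_n'\|_I)$. □

**Claim.** *For every $C$ there is $R$ such that, for small $\delta$, each $\nu\in\mathcal M_K$ with $\|\nu-\eta_{\delta,0}\|_I\le C\delta^7$ equals $\eta_{\delta,q}$ for some $|q|\le R$.*

Take any sequence of such pairs $(\delta,\nu)$ with $\delta\to0$. It suffices to find a subsequence with bounded coordinates $q$. By Lemma 3(a), each of the $K-1$ components of $\nu_0$ is the limit of a component of $\nu$. So at most one component escapes, and Lemma 3(b) applies.

The part of $\nu$ converging to $\varphi$ has weight $1/(K-1)+O(\delta^7)$. Once normalized, it has the cumulants of $\pi_{\delta,0}$ up to $O(\delta^7)$. Its third cumulant is nonzero, so it has two components. Each other part then has exactly one, whose weight, mean and variance are within $O(\delta^7)$ of those in $\nu_0$.

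After undoing the scaling by $\delta$, the pair has
$$(\kappa_3,\kappa_4,\kappa_5,\kappa_6)=\big(1+O(\delta^4),\ O(\delta^3),\ k_5+O(\delta^2),\ k_6+O(\delta)\big).$$
By Lemma 1 its shape converges to the distinguished point, and $A_6\neq0$ gives $\lambda-\lambda_*=O(\delta)$. This proves the claim.

Now let $\tau=(1-\varepsilon)\tau_{\delta,\zeta}+\varepsilon\omega$. By convexity, $D(\omega,\eta_{\delta,0})$ is bounded over $\omega\in\mathcal M^B$. With (8), this gives $D(\tau,\eta_{\delta,0})\le C'\delta^{14}$ for $\varepsilon\le\varepsilon_0(\delta,B)$, where $C'$ depends on neither $\delta$ nor $B$. By (A4) and the claim, every $\nu\in\mathcal M_K$ with $D(\tau,\nu)\le D(\tau,\eta_{\delta,0})$ lies in a fixed closed ball of the chart. So the minimum is attained, and only in that ball.

On the ball, $L_\delta(\cdot;\zeta_\delta)\to L_0(\cdot;\zeta_*)$ uniformly. For small $\delta$ the minimizers therefore lie in a neighborhood of $q_*$ on which $\partial_y^2L_\delta\succ0$ and $\partial_s^4f_\delta>0$. The only critical point there is $\theta_*$. Fix such a $\delta$. By compactness, the minimizers tend to $\theta_*$ as $(\zeta,\varepsilon)\to(\zeta_\delta,0)$, uniformly in $\omega\in\mathcal M^B$. Only the bound on $\varepsilon$ depends on $B$. □

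### A.5 Proof of Proposition 2

Let $f$ grow at most polynomially. Let $u'$ be a finite combination of Gaussians and their derivatives whose first nonzero moment has order $n$. Taylor's formula gives, as $k\to\infty$,
$$\langle f,C_{k,r,v}u'\rangle=\gamma^{kn}\Big(\frac{m_n(u')}{n!}\,\partial_r^n\langle f,\mathcal N(r,v)\rangle+o(1)\Big). \tag{9}$$
For a full mixture $\nu$ with tangent space $T=\operatorname{span}(\partial_a\nu)$, define
$$P_\nu u'=-\sum_{a,b}\partial_a\nu\,(J^{-1})_{ab}\langle\partial_bS(\nu),u'\rangle .$$
On $V_\nu$ this is the $H_\nu$-orthogonal projection onto $T$. We can write $m_j(P_\nu u')=\langle\psi_j,u'\rangle$, where $\psi_j$ is a combination of the $\partial_bS(\nu)$. On $V_\nu$ this functional equals $H_\nu(t_j,\cdot)$ for some $t_j\in T$.

Let $n\le3K$ be the order of the first nonzero moment of $u$. We claim that $\partial_r^n\langle\psi_j,\mathcal N(r,v)\rangle\neq0$ for some full $\nu$, some $j\in\{1,2,3\}$ and some $(r,v)$.

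Suppose not, and take $\nu$ with unit variances. Letting $v\to0$ shows that $\psi_j$ is almost everywhere a polynomial of degree less than $3K$. Since $P_\nu$ fixes $T$, the polynomial $\psi_j-z^j$ annihilates $T$. Thus $(\psi_j-z^j)*\varphi$ takes the same value at the $K$ means, and its first two derivatives vanish there. Its degree is less than $3K$, so it is constant. Hence
$$H_\nu(t_j,u')=m_j(u')\qquad\text{for all }u'\in V_\varphi\text{ and }j=1,2,3 .$$
Give $\nu$ the means $0,1,\dots,K-1$, and let its weights tend to $(1,0,\dots,0)$. The tangent space $T^+$ does not depend on the weights. By (A3), $t_j$ converges to some $t_j^+\in T^+$ that represents $m_j$ on $V_\varphi$ for $H_\varphi$. The means $0,-1,\dots,1-K$ similarly give $t_j^-\in T^-$. Positive definiteness forces
$$t_j^+=t_j^-\in T^+\cap T^-=\operatorname{span}(e_1,e_2).$$
But $m_1,m_2,m_3$ are linearly independent on $V_\varphi$. This contradiction proves the claim.

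By the claim and (9), there is a channel $C_1$ such that $u_1=P_\nu C_1u$ has its first nonzero moment at order $1$, $2$ or $3$. By Proposition 1(iii) and (9), there is a channel $C_2$ such that $\langle h,C_2u_1\rangle$ is nonzero and has the chosen sign.

Since $J\succ0$, the implicit function theorem gives a critical point $\vartheta(\theta)$ near $\nu$, with positive definite Hessian, for small $\varepsilon_1$. Differentiating its defining equation at $\theta_*$ gives $\partial_s\eta_\vartheta=\varepsilon_1(u_1+O(\varepsilon_1))$. Therefore
$$g=\varepsilon_1\big(\langle h,C_2u_1\rangle+O(\varepsilon_1)\big),$$
which has the chosen sign for small $\varepsilon_1$.

Finally, the loss at $\nu$ is $O(\varepsilon_1)$ by convexity. Under (A4), Lemma 3(a) shows that every mixture doing at least as well has parameters near those of $\nu$. The loss is strictly convex there, so $\eta_{\vartheta(\theta)}$ is the unique global minimizer. □

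### A.6 Proof of Theorem 1

**The MRP.** Take wires $w_1,w_2$ with gains $g_1>0>g_2$. Using (3), create two switches with targets
$$(1-\varepsilon)\tau_{\zeta_i}+\varepsilon\,(\text{output of wire }i\text{, fed by switch }3-i),\qquad i=1,2 .$$
Let $\beta>0$ be a constant chosen below. By Proposition 1(ii), there is a smooth $\zeta_i(\varepsilon)=O(\varepsilon)$ such that, when the wire outputs $w_i(\theta_*)$, the loss $L^i$ of switch $i$ satisfies
$$(\partial_yL^i,\partial_sL^i,\partial_s^2L^i)=(0,0,-\varepsilon\beta)\quad\text{at }\theta_* .$$
Put both switches at $\theta_*$, each relay at $\vartheta(\theta_*)$, and all other states at their targets. This is an equilibrium of (1) for every small $\varepsilon$.

**Reduction.** At $\varepsilon=0$ the linearization is block triangular. Each diagonal block is $-G$ times a Hessian. Each switch contributes one zero eigenvalue, the two switches are decoupled, and all other eigenvalues are negative.

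Apply the center manifold theorem (Carr, 1981), with $\varepsilon$ as an extra variable. It gives a locally invariant manifold of any prescribed finite smoothness, which is a graph over $(s,\varepsilon)$ with $s=(s_1,s_2)$. This manifold is tangent to the kernel of the linearization, contains all nearby equilibria and attracts nearby orbits exponentially. On it, therefore,
$$y_i=O(|s|^2+\varepsilon|s|),\qquad \langle h,\text{output of wire }i\rangle=\langle h,w_i(\theta_*)\rangle+g_is_{3-i}+O(|s|^2+\varepsilon|s|).$$
By Proposition 1(i), $\partial_sL(y,s_i;0)=4cs_i^3+O(s_i^4+|y|^2)$. Hence, on the manifold,
$$\partial_sL^i=4cs_i^3-\varepsilon\beta s_i+\varepsilon g_is_{3-i}+O(|s|^4+\varepsilon|s|^2+\varepsilon^2|s|).$$
Write $G$ in the coordinates $(y,s)$. Eliminating $\partial_yL^i$ from (1) gives
$$\dot s_i=G_{sy}G_{yy}^{-1}\dot y_i-(G_{ss}-G_{sy}G_{yy}^{-1}G_{ys})\,\partial_sL^i .$$
Here $\dot y_i=O(|s|+\varepsilon)|\dot s|$, and the Schur complement has a positive value $a_0$ at $\theta_*$. Set $s=\sqrt\varepsilon\,\sigma$ and use the time $a_0\varepsilon t$. As $\varepsilon\to0$, the reduced field converges in $C^1$ on compact sets to
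$$\sigma_1'=\beta\sigma_1-g_1\sigma_2-4c\sigma_1^3,\qquad \sigma_2'=\beta\sigma_2-g_2\sigma_1-4c\sigma_2^3 .$$

The eigenvalues at the origin are $\beta\pm i\sqrt{g_1|g_2|}$. Rescaling the axes turns the coupling into a rotation and leaves nonlinear terms $-c_i\sigma_i^3$ with $c_i>0$. The first Lyapunov coefficient is a positive multiple of $-(c_1+c_2)$. By the supercritical Hopf theorem (Kuznetsov, 2004, Chapter 3), there is a hyperbolic attracting cycle for small $\beta>0$.

Fix such a $\beta$. The cycle persists under $C^1$-small perturbations, hence for small $\varepsilon>0$. Since the center manifold attracts exponentially, it gives an exponentially stable periodic orbit $\mathcal O$ of (1).

**The stochastic iterates.** Let $F$ be the field in (1). By the converse Lyapunov theorem (Wilson, 1969), there is a smooth $V\ge0$ near $\mathcal O$ that vanishes exactly on $\mathcal O$ and satisfies $\nabla V\cdot F<0$ elsewhere. After rescaling and truncation, $V$ is smooth, equals $1$ outside a compact neighborhood of $\mathcal O$, and keeps these properties on $\{V\le1/2\}$.

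By (A1), the updates have bounded second moments on that set. Until the first exit from it,
$$\mathbb E[V(\theta_{n+1})\mid\theta_0,\dots,\theta_n]\le V(\theta_n)+\alpha_n(\nabla V\cdot F)(\theta_n)+C\alpha_n^2 .$$
The maximal inequality for nonnegative supermartingales bounds the exit probability by $2(V(\theta_0)+C\bar\alpha)$. This is at most $1-p$ for suitable $U$ and $\bar\alpha$.

On the event of no exit, $V(\theta_n)$ converges and $\sum\alpha_n|(\nabla V\cdot F)(\theta_n)|<\infty$ almost surely (Robbins & Siegmund, 1971). Since $\sum\alpha_n=\infty$, the limit is $0$, and the iterates approach $\mathcal O$.

The stopped sum of the noise terms is a martingale bounded in $L_2$, so it converges. If $\theta_n$ converged, then $\sum\alpha_nF(\theta_n)$ would converge too, and $F$ would vanish at the limit. But $F$ has no zero on $\mathcal O$. □

### A.7 Proof of Theorem 2

**Two tied minimizers.** For small $\beta>0$, choose $\zeta$ whose image in Proposition 1(ii) is $(0,\beta^{3/2}t,-\beta)$. The minimizer of $L$ in $y$ is $O(\beta|s|)$. Let $f(s)$ be the minimal value. Then $\beta^{-2}(f(\sqrt\beta\,\sigma)-f(0))$ is smooth in $(\sqrt\beta,\sigma,t)$, and at $\beta=0$ it equals
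$$c\sigma^4-\sigma^2/2+t\sigma .$$
The implicit function theorem gives $t=o(1)$ for which $L$ has two non-degenerate local minimizers $\theta_\pm$ of equal value. They satisfy $s_\pm\sim\pm\sqrt{\beta/(4c)}$ and $y_\pm=o(\sqrt\beta)$.

Since $f''''>0$ on a fixed neighborhood of $0$, there are no other local minimizers near $\theta_*$. By Proposition 1(iv), $\eta_\pm=\eta_{\theta_\pm}$ are exactly the global minimizers for $\tau=\tau_\zeta$.

**A NOR gate.** Take a wire with gain $g>0$. Set $\chi=S(\eta_+)-S(\eta_-)$ and $a_\pm=\langle\chi,w(\theta_\pm)\rangle$. The difference $a_+-a_-$ is a mixed second difference of $(\theta,\theta')\mapsto\langle S(\eta_\theta),w(\theta')\rangle$. Hence
$$a_+-a_-=(g+o(1))(s_+-s_-)^2>0$$
for small $\beta$, which we now fix. By (A4), $\langle\chi,\eta_+\rangle<0<\langle\chi,\eta_-\rangle$. So there are $b_\pm>0$ with
$$\langle\chi,b_+\eta_++b_-\eta_-\rangle=-(3a_-+a_+)/2 .$$

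Create one switch per vertex of the graph. If the out-neighbors of the vertex are $j$ and $k$, possibly equal, its target is
$$\big(1-\varepsilon(2+b_++b_-)\big)\tau+\varepsilon\big(b_+\eta_++b_-\eta_-+\omega_j+\omega_k\big), \tag{10}$$
where $\omega_j,\omega_k$ are the outputs of wires fed by switches $j,k$. If it has no out-neighbor, replace both outputs by the constant $w(\theta_-)$.

Take $B$ large enough that $\mathcal M_K^B$ contains the source rewards, a compact neighborhood of $\eta_\pm$, and the values along a wire fed from that neighborhood. Then take $\varepsilon$ small. Neither choice depends on the graph.

In any run the sources are exact from time $1$ on. The wire outputs always lie in some $\mathcal M^{B'}$ with $B'$ independent of $\varepsilon$. By Proposition 1(iv) and non-degeneracy, from time $2$ on each switch equals one of two local minimizers, which are $\theta_\pm+O(\varepsilon)$. The loss at the first minus the loss at the second is
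$$\varepsilon\Big(\langle\chi,\omega_j+\omega_k\rangle-\frac{3a_-+a_+}2\Big)+O(\varepsilon^2). \tag{11}$$

By Proposition 2, there is a fixed delay $\ell$ such that, for $t\ge2$, the switch at time $t+\ell$ is computed with $\omega_j=w(\theta_j(t))$ and $\omega_k=w(\theta_k(t))$. The bracket in (11) is close to $-\frac12$, $\frac12$ or $\frac32$ times $a_+-a_-$, according to whether zero, one or two inputs are near $\theta_+$. So a switch is near $\theta_+$ at time $t+\ell$ exactly when none of its out-neighbors is near $\theta_+$ at time $t$.

From time $\ell+2$ on, all minimizers are unique, even over $\mathcal M_K$. Moreover, on small fixed balls around $\theta_\pm$, the new value of a switch is an $O(\varepsilon)$-Lipschitz function of its inputs.

**Conclusion.** For (a), take one vertex with a loop. The $\ell$-step map sends each ball into the other and is a contraction on each. So there is no fixed point, and the switch converges to a non-constant orbit of period dividing $2\ell$. The other states are continuous functions of its past values.

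For (b), at a fixed point the switches near $\theta_+$ form a kernel. Conversely, each kernel determines a product of balls that the $\ell$-step map contracts into itself, and hence exactly one fixed point. Deciding whether a directed graph with out-degrees at most two has a kernel is NP-complete (Fraenkel, 1981). □

### A.8 Proof of Theorem 3

An $\mathrm{MW}_2$ projection is an optimal $K$-means quantization of the mixing measure. Each of its atoms is an average of atoms of the target. We identify mixtures of unit variance with their mixing measures on $\mathbb R$.

Let $\tau$ be uniform on the $K+1$ points $\{-1,0,1\}\cup\{3,5,\dots,2K-3\}$. It has exactly two projections: $a$, which merges $-1$ and $0$, and $b$, which merges $0$ and $1$. The function
$$\chi(z)=\operatorname{dist}(z,\operatorname{supp}a)^2-\operatorname{dist}(z,\operatorname{supp}b)^2$$
is odd on $[-7/4,7/4]$. It equals $2z$ on $[0,1/4]$ and $3/4-z$ on $[1/4,7/4]$.

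Consider targets $(1-\varepsilon)\tau+\varepsilon\omega_\varepsilon$, where the signed measures $\omega_\varepsilon$ have uniformly bounded support and variation, and converge weakly to $\omega$ as $\varepsilon\to0$. Their projections can accumulate only at $a$ or $b$. The $K$-means cost of a set of centers is linear in the target, and the supports of $a$ and $b$ both minimize it for $\tau$. Comparing the optimal centers with these two supports gives
$$\text{accumulation at }a\ \Rightarrow\ \langle\chi,\omega\rangle\le0,\qquad \text{accumulation at }b\ \Rightarrow\ \langle\chi,\omega\rangle\ge0. \tag{12}$$
Taking $\omega=\delta_1$ and $\omega=\delta_{-1}$ gives targets tending to $\tau$ whose projections tend to $a$ and $b$ respectively. This proves discontinuity.

Next let $r=1/4+\gamma^2/2$ and $C=\frac12(C_{2,r,1-\gamma^4}+C_{2,-r,1-\gamma^4})$. Since $(K+1)(a-b)=2\delta_{-1/2}+\delta_1-\delta_{-1}-2\delta_{1/2}$, and both this measure and $\chi$ are odd on the relevant range,
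$$(K+1)\langle\chi,Ca-Cb\rangle=2\chi(\tfrac14)+\chi(\tfrac14+\tfrac{3\gamma^2}2)-\chi(\tfrac14-\tfrac{\gamma^2}2)-2\chi(\tfrac14+\gamma^2)=\tfrac32\gamma^2>0 .$$
Choose $t$ with $\langle\chi,Cb\rangle<-t/2<\langle\chi,Ca\rangle$. For small $\varepsilon$, use (3) to give a state $x$ the target
$$(1-\varepsilon)\tau+\varepsilon t(\delta_{-1}-\delta_1)+\varepsilon\,C\eta(x).$$

At a fixed point the auxiliary states are exact. The averaging property gives $\max_k|v_k-1|\le\gamma^4\max_k|v_k-1|$ for the variances of $\eta(x)$, so they all equal $1$. It also bounds the absolute values of the means by $\max(2K-3,\ r/(1-\gamma^2))$.

Suppose that fixed points exist along a sequence $\varepsilon\to0$. A subsequence converges to $a$ or to $b$. Since $\chi(-1)-\chi(1)=1/2$, (12) gives $t/2+\langle\chi,Ca\rangle\le0$ in the first case and $t/2+\langle\chi,Cb\rangle\ge0$ in the second. Both contradict the choice of $t$. So for small $\varepsilon$ there is no fixed point.

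Finally, $\mathcal T$ and the distance to $\mathcal M_K$ are continuous for $\mathrm{MW}_2$. The limit of a convergent run would therefore be a fixed point. □
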